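# Exact Forecast Errors for Gaussian Random Projections: Ridge Regression to Within One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection regression averages least squares forecasts based on $k$ Gaussian combinations of the predictors. We find the weight that this average gives to each principal component, exactly and for every covariance matrix, in terms of positive double integrals. Every weight lies between those of ridge regression with $k-1$ and $k+1$ degrees of freedom, and the margin of one cannot be reduced. With a fixed number of predictors and local-to-zero coefficients, this gives the exact asymptotic mean squared forecast error. After optimal tuning, the two methods differ by at most the cost of four extra regressors. The same weights govern random subset regression in an increasingly large panel of independent Gaussian series with a common law. For random walks, that forecast is approximately exponential smoothing.

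**Keywords:** forecast combination, random projection, ridge regression, exact distribution theory
**JEL codes:** C13, C38, C53, C55

## 1 Introduction

A forecaster with many predictors has to limit the number of estimated coefficients. Random subspace methods do so without consulting the data. They fit many small regressions, on randomly selected or randomly weighted predictors, and average the forecasts. Elliott et al. (2013) and Boot and Nibbering (2017) report that such averages often beat data-driven alternatives.

Boot and Nibbering explain this with upper bounds on the asymptotic mean squared forecast error (MSFE). Their bounds pass through the error of a single draw, so they do not measure the gain from averaging. For random projections they obtain the exact MSFE only when the covariance matrix is a multiple of the identity. They also point to a resemblance with ridge regression, and in their Table 1 the relative MSFEs of the two methods never differ by more than 0.002. This leaves two questions. What is the averaged forecast when the predictors are correlated? And how far from ridge regression can it be?

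Both questions concern one matrix, the expected projection onto the span of $k$ independent Gaussian vectors. It is known to share its eigenvectors with their covariance matrix (Marzetta et al., 2011; Thanei et al., 2017; Slawski, 2018). Its eigenvalues are known for $k=1$, where they are means of ratios of quadratic forms (Magnus, 1986; Dürre et al., 2016). Marzetta et al. (2011) compute them for complex weights, by methods specific to the unitary group.

For real weights and general $k$, the results we know of are bounds and approximations. Dereziński et al. (2020a) obtain a ridge approximation when the stable rank exceeds $k$ by a fixed factor. Its relative error is of the order of the inverse square root of the stable rank. A few strong factors make the stable rank small, so the condition is restrictive for macroeconomic panels. LeJeune et al. (2020, 2024) prove equivalences with ridge regression in proportional limits. Dereziński and Rebrova (2024) bound the smallest eigenvalue up to multiplicative factors.

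We answer both questions with no condition on the spectrum. Theorem 1 expresses the eigenvalues through double integrals, whatever the value of $k$. Theorem 2 shows that the expected projection lies between the ridge hat matrices with $k-1$ and $k+1$ degrees of freedom, and that these limits are sharp. It also gives the direction of the discrepancy: the implied ridge penalty weakly increases with the variance of the principal component.

In the asymptotic framework of Boot and Nibbering, these theorems deliver the exact MSFE for any number of draws. They also show that the optimally tuned MSFEs of the two methods differ by at most $4\sigma^2/T$, whatever the covariance matrix and the local coefficients. Under isotropic random coefficients we obtain a finite-sample efficiency bound that allows more predictors than observations. For random subset regression, the results apply in the limit of a large panel of independent Gaussian series with a common law. The expected projection also governs randomized low-rank approximation and minimum-norm least squares, and we record the consequences for these problems.

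Section 2 describes the methods. Section 3 states the results, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 Methods

The data follow

$$y_{t+1}=w_t'\beta_w+x_t'\beta_x+\varepsilon_{t+1},\qquad t=0,\dots,T. \tag{1}$$

The $p_w$ variables in $w_t$ enter every regression, and the $p_x$ variables in $x_t$ are subject to dimension reduction. Periods $0,\dots,T-1$ are used for estimation. We write $y=(y_1,\dots,y_T)'$, and the aim is to forecast $y_{T+1}$.

### 2.1 Random subspace methods

Given a $p_x\times k$ matrix $R$, regress $y_{t+1}$ on $w_t$ and $R'x_t$ and form the least squares forecast. In *random projection regression* the entries of $R$ are independent standard normal variables. In *random subset regression* $R$ selects $k$ predictors uniformly at random. The final forecast is the expectation over $R$, or an average over $N$ independent draws.

### 2.2 Shrinkage factors

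Let $K$ be a positive semidefinite matrix of rank $r$. Denote its positive eigenvalues by $\lambda_1\ge\dots\ge\lambda_r$ and the corresponding orthonormal eigenvectors by $u_1,\dots,u_r$. Let $Y$ have $k\le r$ independent $N(0,K)$ columns, and define

$$M_k=\mathrm E\left[Y(Y'Y)^{-1}Y'\right].$$

We can write $Y=U\Lambda^{1/2}G$, where $U=(u_1,\dots,u_r)$, $\Lambda=\operatorname{diag}(\lambda_i)$, and $G$ is an $r\times k$ standard normal matrix with rows $g_i'$. Changing the sign of a row does not affect the law of $G$. Hence

$$M_k=\sum_{i=1}^r\eta_iu_iu_i',\qquad \eta_i=\lambda_i\,\mathrm E[g_i'V^{-1}g_i],\qquad V=G'\Lambda G. \tag{2}$$

The *shrinkage factors* $\eta_i$ sum to $k$. They lie strictly between zero and one when $1\le k\le r-1$.

Ridge regression with $d\in[0,r]$ degrees of freedom has the hat matrix

$$H(d)=\sum_{i=1}^r h_i(d)u_iu_i',\qquad h_i(d)=\frac{\lambda_i}{\lambda_i+\gamma(d)},\qquad \sum_{i=1}^r h_i(d)=d. \tag{3}$$

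The last equation defines the penalty $\gamma(d)$, which decreases from $\gamma(0)=\infty$ to $\gamma(r)=0$.

## 3 Theoretical results

Theorems 1 and 2 hold for every $K$. To translate them into asymptotic forecast errors, we use the framework of Boot and Nibbering (2017). Let $z_t=(w_t',x_t')'$, keep $p_w$ and $p_x$ fixed, and let $T\to\infty$.

**A1** *$T^{-1}\sum_t z_tz_t'$ converges in probability to a positive definite matrix $\Sigma_z$, and $T^{-1/2}\sum_t z_t\varepsilon_{t+1}$ converges in distribution to $N(0,\sigma^2\Sigma_z)$.*

**A2** *$\beta_x=\beta_{x,0}/\sqrt T$ for a fixed vector $\beta_{x,0}$.*

If $\sqrt T(\hat\beta-\beta)$ converges in distribution to $\xi$, the asymptotic MSFE of $z_T'\hat\beta$ is defined as $\mathrm E[\xi'\Sigma_z\xi]$. This quantity is scaled by $T$ and omits the variance of $\varepsilon_{T+1}$. Each regressor fitted by least squares contributes $\sigma^2$ to it.

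In statements about the asymptotic MSFE we take

$$K=\Sigma_x-\Sigma_{xw}\Sigma_w^{-1}\Sigma_{wx},\qquad \theta_i=\sqrt{\lambda_i}\,u_i'\beta_{x,0},$$

where the subscripts refer to the blocks of $\Sigma_z$. Then $r=p_x$.

### 3.1 Exact MSFE for random projection regression

Let $D(s)=\prod_{j=1}^r(1+s\lambda_j)$. For $k=1$ the known formula is

$$\eta_i=\frac12\int_0^\infty\frac{\lambda_i\,ds}{(1+s\lambda_i)\sqrt{D(s)}}. \tag{4}$$

One further integration is enough for every other value of $k$.

**Theorem 1** *Let $2\le k\le r$. For $a\ne b$ define*

$$J_{ab}=\frac18\int_0^\infty\!\!\int_0^\infty\frac{|s-t|\,(st)^{(k-3)/2}}{(1+s\lambda_a)(1+t\lambda_b)\sqrt{D(s)D(t)}}\,ds\,dt. \tag{5}$$

*These integrals are finite, and*

$$\pi(S)=\Big(\prod_{j\in S}\lambda_j\Big)\sum_{a,b\in S,\ a\ne b}J_{ab} \tag{6}$$

*is a probability distribution on the subsets of $\{1,\dots,r\}$ of size $k$. The sum runs over ordered pairs. The shrinkage factors are the inclusion probabilities $\eta_i=\sum_{S\ni i}\pi(S)$. Equivalently,*

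$$\eta_i=2\lambda_i\sum_{b\ne i}\lambda_bJ_{ib}\,e_{k-2}(\lambda_{-ib})+\lambda_i\sum_{\substack{a,b\ne i\\ a\ne b}}\lambda_a\lambda_bJ_{ab}\,e_{k-3}(\lambda_{-iab}). \tag{7}$$

*Here $e_m$ is the elementary symmetric polynomial of degree $m$, with $e_0=1$ and $e_{-1}=0$, and the subscripts list the omitted eigenvalues.*

Appendix A.1 contains the proof. It writes an inverse determinant as a Gaussian integral. This device is familiar from the supersymmetry method, with which Recher et al. (2010) reduce the eigenvalue density of a real correlated Wishart matrix to a double integral. All terms in (7) are nonnegative, so its evaluation involves no cancellation.

Let $\rho(k)$ be the asymptotic MSFE of random projection regression. Let $\rho_N(k)$ be its counterpart with $N$ draws, where the expectation is also taken over the draws.

**Corollary 1** *Under A1 and A2, for $1\le k\le p_x$ and with $\eta_i$ given by (4) or (7),*

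$$\rho(k)=\sigma^2p_w+\sum_i\theta_i^2(1-\eta_i)^2+\sigma^2\sum_i\eta_i^2, \tag{8}$$

$$\rho_N(k)=\rho(k)+\frac1N\sum_i(\theta_i^2+\sigma^2)\,\eta_i(1-\eta_i). \tag{9}$$

The proof is in Appendix A.2. The bias-variance decomposition is standard, and the new ingredient is the value of $\eta_i$. With equal eigenvalues, $\eta_i=k/p_x$ and (8) becomes equation (25) of Boot and Nibbering (2017). Their general bound is an upper bound on $\rho_1(k)$.

### 3.2 Comparison between random projection and ridge regression

For $1\le k\le r-1$, define the *implied penalty* $\gamma_i$ of component $i$ by

$$\eta_i=\frac{\lambda_i}{\lambda_i+\gamma_i}.$$

The method would coincide with ridge regression if all the $\gamma_i$ were equal. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Theorem 2** *For every $K$ and every $1\le k\le r-1$,*

$$\gamma(k+1)\le\gamma_r\le\dots\le\gamma_1\le\gamma(k-1). \tag{10}$$

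*In particular,*

$$H(k-1)\preceq M_k\preceq H(k+1). \tag{11}$$

*These limits are sharp over matrices $K$ of rank $r$. If $k\le r-2$, then $k+1$ cannot be replaced by a smaller number. If $k\ge2$, then $k-1$ cannot be replaced by a larger number.*

The proof, in Appendix A.4, rests on the following identity. It says that any two components are shrunk exactly as they would be by ridge regression with one common random penalty.

**Lemma 1** *Let $C$ be a positive definite $k\times k$ matrix, let $\lambda_1,\lambda_2\ge0$, and let $g_1,g_2$ be independent standard normal vectors. Put*

$$m_l=g_l'(C+\lambda_1g_1g_1'+\lambda_2g_2g_2')^{-1}g_l .$$

*There is a random variable $\zeta\ge0$ such that $\mathrm E[m_l\mid\zeta]=\zeta/(1+\lambda_l\zeta)$ for both $l=1$ and $l=2$.*

The lemma is proved in Appendix A.3. It extends the known fact that $M_1=K^{1/2}/\operatorname{tr}K^{1/2}$ in two dimensions; see Gower and Richtárik (2015).

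Let $\rho^{RI}(d)$ denote the asymptotic MSFE of ridge regression that leaves $\beta_w$ unpenalized and spends $d$ degrees of freedom on $x_t$.

**Corollary 2** *Under A1 and A2, for $1\le k\le p_x-1$,*

$$\rho^{RI}(k+1)-2\sigma^2\le\rho(k)\le\rho^{RI}(k-1)+2\sigma^2. \tag{12}$$

*The variance terms satisfy $\sum_i\eta_i^2\le\sum_ih_i(k)^2$. Minimizing over integers $k\in[0,p_x]$ and real numbers $d\in[0,p_x]$ gives*

$$-2\sigma^2\le\min_k\rho(k)-\min_d\rho^{RI}(d)\le4\sigma^2. \tag{13}$$

Appendix A.5 gives the proof. The optimal MSFE can be of order $\sigma^2p_x$, while the limits in (13) involve neither the dimension, nor the covariance matrix, nor the signal. Within this framework, no design lets either method gain more than the cost of four regressors over the other.

### 3.3 Forecasts in finite samples

We now fix $T$ and set $p_w=0$. Consider a positive semidefinite matrix of order $T+1$,

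$$\bar K=\begin{pmatrix}K&c\\c'&c_0\end{pmatrix},\qquad a=K^+c,$$

where $K^+$ is the Moore–Penrose inverse. Both random subspace methods lead to a forecast of the form $a'M_ky$.

**Lemma 2** *Let $1\le k\le r-1$, where $r$ is the rank of $K$.*

*(i) For any data, let $\bar K=(x_s'x_t)_{s,t=0}^T$. The random projection forecast equals $a'M_ky$.*

*(ii) Suppose that the series $(x_{0j},\dots,x_{Tj})'$, $j=1,2,\dots$, are nonzero multiples of independent $N(0,\bar K)$ vectors. As $p_x\to\infty$, the random subset forecast converges almost surely to $a'M_ky$, simultaneously for all $y$.*

The proof is in Appendix A.6. Part (i) and Theorem 1 give the random projection forecast without any random draws, also when $p_x>T$. Conditionally on the factors, part (ii) covers factor models whose loadings and idiosyncratic series are jointly Gaussian, centered, and independent and identically distributed across predictors. Their serial correlation is unrestricted.

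#### 3.3.1 Comparison with the best linear forecast

**Theorem 3** *Let $1\le k\le r-1$ and $\gamma>0$. Put*

$$h_i=\frac{\lambda_i}{\lambda_i+\gamma},\qquad \nu=\sum_ih_i(1-h_i),\qquad \Delta=1+\Big|k-\sum_ih_i\Big|.$$

*Suppose that $\nu>\Delta$, and let $\delta=\Delta/(\nu-\Delta)$. Then*

$$|\eta_i-h_i|\le\delta\,h_i(1-h_i)\quad\text{for all } i. \tag{14}$$

*Suppose in addition that $y_{t+1}=f_t+\varepsilon_{t+1}$, where $(f_0,\dots,f_T)'$ has mean zero and covariance $(\sigma^2/\gamma)\bar K$. Let the errors have mean zero and variance $\sigma^2$, and be uncorrelated with each other and with $f$. Then*

$$\mathrm E(f_T-a'M_ky)^2\le\Big(1+\frac{\delta^2}{4}\Big)\min_{b\in\mathbb R^T}\mathrm E(f_T-b'y)^2. \tag{15}$$

Appendix A.7 contains the proof. For random projection regression, take $f_t=x_t'\beta_x$ and read all moments conditionally on the predictors. The assumption on $f$ then holds if $\beta_x$ has mean zero and covariance $(\sigma^2/\gamma)I$.

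The loss in (15) is of second order in $1/\nu$. If $\nu=15$ and $k$ is the integer nearest to $\sum_ih_i$, it is below one third of one percent.

#### 3.3.2 Random subset regression with persistent predictors

Suppose that the predictors are independent Gaussian random walks. Up to scale, $\bar K$ has entries $\min(s,t)$ for $1\le s,t\le T+1$. By Lemma 2(ii), the limiting random subset forecast is $\omega'y$ with $\omega=M_ka$.

**Corollary 3** *In this setting let $7\le k\le T/2$. Define the exponential smoothing weights*

$$\omega_t^*=(1-\alpha)\alpha^{T-t},\qquad \alpha=\frac{T-k}{T+k},\qquad t=1,\dots,T.$$

*Then $\|\omega-\omega^*\|\le(C_0/k)\|\omega^*\|$ in the Euclidean norm, where $C_0$ is an absolute constant. Suppose further that $y$ follows the model in Theorem 3, which is now a random walk plus noise, with $\gamma=(T^2-k^2)/(4k^2)$. Then the factor in (15) is at most $1+64/(3k-20)^2$.*

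The proof is in Appendix A.8. Every regression in the average may be spurious. Their average nevertheless discounts old observations geometrically, as is optimal for a randomly drifting mean (Muth, 1960).

This is one mechanism that could contribute to the robustness to instabilities noted by Boot and Nibbering (2017). Nagel (2025) makes the related observation that random features of persistent predictors produce recency-weighted averages.

### 3.4 Results for related problems

**Corollary 4**

*(i) Let $AA'=K$ and $2\le k\le r-1$. Let $P$ project onto the range of $AR$, where $R$ is standard normal with $k$ columns. Then*

$$k\,\gamma(k)\le \mathrm E\|A-PA\|_F^2=\sum_i\lambda_i(1-\eta_i)\le(k-1)\,\gamma(k-1).$$

*(ii) For $1\le k\le r-1$, the smallest positive eigenvalue of $M_k$ lies between $h_r(k)$ and $h_r(k+1)$.*

*(iii) Let $X$ have $n\ge2$ independent $N(0,K)$ rows, and let $\kappa>0$. Let $\tilde\gamma(m)$ solve $\sum_i\lambda_i/(\lambda_i+\gamma)+\kappa/\gamma=m$. Then*

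$$K\big(K+\tilde\gamma(n-1)I\big)^{-1}\preceq \mathrm E\big[X'X(X'X+\kappa I)^{-1}\big]\preceq K\big(K+\tilde\gamma(n+1)I\big)^{-1}.$$

*(iv) Let $K$ be nonsingular, and let $X$ have $n\le r-2$ independent $N(0,K)$ rows. Let $y=X\beta+\varepsilon$, where $\varepsilon$ is independent of $X$ with mean zero and covariance $\sigma^2I$. Take $k=n$ in (2), and put $\mathcal D=\sum_j\lambda_j^2\,\partial/\partial\lambda_j$. The minimum-norm estimator $\hat\beta=X^+y$ satisfies*

$$\mathrm E(\hat\beta-\beta)'K(\hat\beta-\beta)=\sum_i(u_i'\beta)^2\big[\lambda_i(1-\eta_i)-\mathcal D\eta_i\big]-\frac{\sigma^2}{r-n-1}\,\mathcal D\sum_i\frac{\eta_i}{\lambda_i}.$$

Appendix A.9 gives the proof.

Part (i) determines the expected squared error of the randomized singular value decomposition to within one column, for each individual matrix. By (3), $\gamma(d)\le\sum_{i>j}\lambda_i/(d-j)$ for $j<d$, so it implies the Frobenius bound of Halko et al. (2011, Theorem 10.5). Epperly and Webber (2026) study sharp worst-case bounds for this problem.

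The eigenvalue in part (ii) sets the convergence rate of Gaussian sketch-and-project methods (Gower and Richtárik, 2015; Dereziński and Rebrova, 2024).

Part (iii) shows that the Marchenko–Pastur approximation to the mean of the ridge estimator is correct to within one observation. Dimension-free approximations for ridge regression, such as those of Cheng and Montanari (2024), allow non-Gaussian designs but carry error terms that depend on the spectrum.

An exact risk as in part (iv) was available for isotropic predictors (Belkin et al., 2020). Dereziński et al. (2020b) give exact expressions under a determinantal surrogate design.

## 4 Conclusion

The averaged Gaussian random projection forecast can be computed exactly for any covariance matrix. On each principal component it acts as a ridge regression with between $k-1$ and $k+1$ degrees of freedom. Under local-to-zero asymptotics with a fixed number of predictors, the two tuned methods therefore differ by at most the cost of four regressors.

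The proofs use the normality of the weights. For random subset regression they apply only in the large Gaussian panel of Lemma 2(ii), and we do not obtain its exact MSFE for a given correlated panel.

## A Proofs

We use two standard facts about Wishart matrices (Muirhead, 1982, Chapter 3).

**(W1)** If $F$ is a $k\times2$ standard normal matrix with $k\ge2$, the unordered eigenvalues of $F'F$ have density proportional to $|s-t|(st)^{(k-3)/2}e^{-(s+t)/2}$ on $(0,\infty)^2$.

**(W2)** If $G$ is an $r\times k$ standard normal matrix with $k\le r$, then $\Omega=G'G$ and $Q=G\Omega^{-1/2}$ are independent. Each diagonal entry of $\Omega^{-1}$ is distributed as $1/\chi^2_{r-k+1}$. If $k\le r-2$, then $\mathrm E\,\Omega^{-1}=I/(r-k-1)$.

### A.1 Proof of Theorem 1

Let $G_S$ consist of the rows of $G$ indexed by $S$, and put $\lambda_S=\prod_{j\in S}\lambda_j$. The Cauchy–Binet formula gives $\det V=\sum_{|S|=k}\lambda_S(\det G_S)^2$. Therefore

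$$\lambda_ig_i'V^{-1}g_i=\lambda_i\frac{\partial\log\det V}{\partial\lambda_i}=\sum_{S\ni i}\frac{\lambda_S(\det G_S)^2}{\det V}.$$

The numbers $\lambda_S\,\mathrm E[(\det G_S)^2/\det V]$ thus form a probability distribution with inclusion probabilities $\eta_i$. It remains to show that

$$\mathrm E\,\frac{(\det G_S)^2}{\det V}=\sum_{a,b\in S,\ a\ne b}J_{ab}. \tag{16}$$

This also proves that each $J_{ab}$ is finite, since every pair belongs to some $S$.

Start from the Gaussian integral

$$\frac1{\det V}=(2\pi)^{-k}\int_{\mathbb R^{k\times2}}e^{-\operatorname{tr}(F'VF)/2}\,dF. \tag{17}$$

All integrands are nonnegative, so we may take the expectation over $G$ first. Fix $F$ and write $FF'=O\operatorname{diag}(s,t,0,\dots,0)O'$ with $O$ orthogonal. The matrix $GO$ has the same law and the same squared $k\times k$ minors as $G$. Hence

$$\mathrm E\Big[(\det G_S)^2e^{-\operatorname{tr}(F'VF)/2}\Big]=\mathrm E\Big[(\det G_S)^2\exp\Big(-\tfrac12\sum_j\lambda_j(sG_{j1}^2+tG_{j2}^2)\Big)\Big].$$

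Absorb the exponential into the normal density. This produces the factor $[D(s)D(t)]^{-1/2}$. Under the new law the entries of $G$ remain independent and centered. Their variances in row $j$ are $(1+s\lambda_j)^{-1}$ in the first column, $(1+t\lambda_j)^{-1}$ in the second, and one elsewhere.

Expand $(\det G_S)^2$ as a double sum over permutations. A term with two different permutations contains some entry to the first power, so it has mean zero. Among the remaining terms, $(k-2)!$ assign the first two columns to given rows $a$ and $b$. The expectation therefore equals

$$\frac{(k-2)!}{\sqrt{D(s)D(t)}}\sum_{a,b\in S,\ a\ne b}\frac1{(1+s\lambda_a)(1+t\lambda_b)}. \tag{18}$$

This is a symmetric function of the eigenvalues $s,t$ of $F'F$. By (W1), the image of the measure $(2\pi)^{-k}dF$ is $c_k|s-t|(st)^{(k-3)/2}ds\,dt$, where $c_k$ normalizes the density in (W1). Substituting $s=xv$ and $t=x(1-v)$ gives

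$$\frac1{c_k}=\int_0^\infty x^{k-1}e^{-x/2}dx\int_0^1|2v-1|\,[v(1-v)]^{(k-3)/2}dv=2^k(k-1)!\cdot\frac{2^{3-k}}{k-1}=8\,(k-2)!.$$

Integrating (18) against this measure proves (16). Formula (7) follows by separating the pairs that contain $i$ from those that do not, and using $J_{ab}=J_{ba}$. ■

### A.2 Proof of Corollary 1

Let $\hat K$ be the sample second moment matrix of $x_t$ after partialling out $w_t$. Let $\hat\beta_x^{OLS}$ be the unrestricted least squares estimator. For a given $R$, the implied coefficient on $x_t$ is

$$R(R'\hat KR)^{-1}R'\hat K\hat\beta_x^{OLS}=\hat K^{-1/2}\hat P_R\hat K^{1/2}\hat\beta_x^{OLS},$$

where $\hat P_R$ projects onto the range of $\hat K^{1/2}R$.

By A1 and A2, $\hat K\to K$ in probability, and $\sqrt T\hat K^{1/2}\hat\beta_x^{OLS}$ converges in distribution to $N(K^{1/2}\beta_{x,0},\sigma^2I)$. The projection is continuous in $\hat K$. So is its expectation, by dominated convergence. Consequently

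$$K^{1/2}\xi_x=(B-I)K^{1/2}\beta_{x,0}+\sigma Bv,$$

where $v$ is standard normal and independent of $B$. Here $B=M_k$ for the expectation over $R$. With $N$ draws, $B$ is an average of $N$ independent projections. For ridge regression the same argument gives $B=H(d)$.

Next,

$$\xi'\Sigma_z\xi=\tilde\xi'\Sigma_w\tilde\xi+\xi_x'K\xi_x,\qquad \tilde\xi=\xi_w+\Sigma_w^{-1}\Sigma_{wx}\xi_x.$$

The normal equations for $\beta_w$ give $\tilde\xi\sim N(0,\sigma^2\Sigma_w^{-1})$, so the first term has mean $\sigma^2p_w$. This proves (8). It also shows that $\rho^{RI}(d)$ is (8) with $h_i(d)$ in place of $\eta_i$.

With $N$ draws, idempotence gives $\mathrm EB^2=M_k^2+(M_k-M_k^2)/N$, while $\mathrm EB=M_k$. This yields (9). ■

### A.3 Proof of Lemma 1

Let $Z$ be the $2\times2$ matrix with entries $g_l'C^{-1}g_{l'}$. Then

$$\det(C+\lambda_1g_1g_1'+\lambda_2g_2g_2')=L\det C,\qquad L=1+\lambda_1Z_{11}+\lambda_2Z_{22}+\lambda_1\lambda_2\det Z,$$

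and $m_l=\partial\log L/\partial\lambda_l$.

The law of $Z$ is invariant under conjugation by rotations. Conditionally on its eigenvalues $z_1,z_2\ge0$, we may therefore write

$$Z_{11}=z_1\cos^2\phi+z_2\sin^2\phi,\qquad Z_{22}=z_2\cos^2\phi+z_1\sin^2\phi,$$

with $\phi$ uniform. It follows that $L=A^2\cos^2\phi+B^2\sin^2\phi$, where

$$A=\sqrt{(1+\lambda_1z_1)(1+\lambda_2z_2)},\qquad B=\sqrt{(1+\lambda_1z_2)(1+\lambda_2z_1)}.$$

Differentiation gives

$$m_1=\frac{z_1(1+\lambda_2z_2)\cos^2\phi+z_2(1+\lambda_2z_1)\sin^2\phi}{L},$$

$$1-\lambda_1m_1=\frac{(1+\lambda_2z_2)\cos^2\phi+(1+\lambda_2z_1)\sin^2\phi}{L}.$$

The averages of $\cos^2\phi/L$ and $\sin^2\phi/L$ over $\phi$ are $1/[A(A+B)]$ and $1/[B(A+B)]$. Put

$$b_l=\sqrt{(1+\lambda_1z_l)(1+\lambda_2z_l)},\qquad b_0=\sqrt{(1+\lambda_1z_1)(1+\lambda_1z_2)}.$$

Then $(1+\lambda_2z_2)/A=b_2/b_0$ and $(1+\lambda_2z_1)/B=b_1/b_0$. With $\bar m_l=\mathrm E[m_l\mid z_1,z_2]$, we obtain

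$$\frac{\bar m_1}{1-\lambda_1\bar m_1}=\frac{z_1b_2+z_2b_1}{b_1+b_2}=:\zeta .$$

The variable $\zeta$ is unchanged when $\lambda_1$ and $\lambda_2$ are interchanged. The same calculation for $m_2$ therefore produces the same $\zeta$. Thus $\bar m_l=\zeta/(1+\lambda_l\zeta)$ for both indices, and conditioning on $\zeta$ completes the proof. ■

### A.4 Proof of Theorem 2

**Ordering of the penalties.** Add an index $r+1$ with $\lambda_{r+1}=0$ and an independent standard normal vector $g_{r+1}$. This does not change $V$. For $\epsilon>0$ put

$$\mu_i^\epsilon=\mathrm E[g_i'(V+\epsilon I)^{-1}g_i].$$

By monotone convergence, $\mu_i^\epsilon$ increases to $1/(\lambda_i+\gamma_i)$ as $\epsilon\downarrow0$. For $i=r+1$ this holds with

$$\gamma_{r+1}=1/\tau,\qquad \tau=\mathrm E\operatorname{tr}V^{-1}\in(0,\infty].$$

Fix $i<j\le r+1$. Condition on the other rows and apply Lemma 1 with $C=\epsilon I+\sum_{l\ne i,j}\lambda_lg_lg_l'$. This gives a random variable $\zeta\ge0$ with

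$$\mu_i^\epsilon=\mathrm E\frac{\zeta}{1+\lambda_i\zeta},\qquad \mu_j^\epsilon=\mathrm E\frac{\zeta}{1+\lambda_j\zeta}. \tag{19}$$

The first integrand is the image of the second under $x\mapsto x/[1+(\lambda_i-\lambda_j)x]$. This map is concave on $[0,\infty)$ because $\lambda_i\ge\lambda_j$. Jensen's inequality gives

$$1/\mu_i^\epsilon\ge1/\mu_j^\epsilon+\lambda_i-\lambda_j.$$

Letting $\epsilon\downarrow0$, we find

$$\gamma_1\ge\dots\ge\gamma_r\ge\gamma_{r+1}. \tag{20}$$

Equation (19) also gives $\lambda_i\mu_i^\epsilon\ge\lambda_j\mu_j^\epsilon$, so $\eta_1\ge\dots\ge\eta_r$.

**Lower limit in (10).** If $k=r-1$, then $\gamma(k+1)=0$ and there is nothing to prove. Let $k\le r-2$. In the notation of (W2),

$$\operatorname{tr}V^{-1}=\operatorname{tr}[\Omega^{-1}(Q'\Lambda Q)^{-1}],\qquad \sum_{i\le r}g_i'V^{-1}g_i=\operatorname{tr}(Q'\Lambda Q)^{-1}.$$

Taking expectations shows that $\tau$ is finite and that

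$$(r-k-1)\,\tau=\sum_{i\le r}\frac{\eta_i}{\lambda_i}=\sum_{i\le r}\frac1{\lambda_i+\gamma_i}. \tag{21}$$

Multiply by $\gamma_{r+1}=1/\tau$ and use (20):

$$r-k-1\le\sum_{i\le r}\frac{\gamma_{r+1}}{\lambda_i+\gamma_{r+1}}=r-\sum_{i\le r}\frac{\lambda_i}{\lambda_i+\gamma_{r+1}}.$$

Ridge regression with penalty $\gamma_{r+1}$ thus has at most $k+1$ degrees of freedom. Hence $\gamma_r\ge\gamma_{r+1}\ge\gamma(k+1)$.

**Upper limit in (10).** The range $\mathcal V$ of $G$ is a uniformly distributed subspace of dimension $k$, and $\mathcal V^\perp$ is uniformly distributed of dimension $r-k$. The orthogonal complement of $\Lambda^{1/2}\mathcal V$ is $\Lambda^{-1/2}\mathcal V^\perp$.

The problem $(\Lambda^{-1},r-k)$ therefore has shrinkage factors $1-\eta_i$ and implied penalties $1/\gamma_i$. Its ridge penalty for $r-d$ degrees of freedom is $1/\gamma(d)$. The lower limit, applied to this problem, gives $1/\gamma_i\ge1/\gamma(k-1)$. This proves (10), and (11) follows.

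**Sharpness.** Let $k\le r-2$. Take $k+1$ eigenvalues equal to one and the others equal to $\epsilon$. Let $G_0$ consist of the first $k+1$ rows of $G$. As $\epsilon\downarrow0$, monotone convergence and (W2) give

$$\frac1{\lambda_r+\gamma_r}=\mathrm E[g_r'V^{-1}g_r]\ \longrightarrow\ \mathrm E\operatorname{tr}(G_0'G_0)^{-1}=k\,\mathrm E[1/\chi_2^2]=\infty .$$

So $\gamma_r\to0$. For $0<d<k+1$, however, $\gamma(d)\ge(k+1)/d-1>0$ for every $\epsilon$. Hence $\eta_r>h_r(d)$ when $\epsilon$ is small. Passing to $(\Lambda^{-1},r-k)$ proves the sharpness of $k-1$ for $k\ge2$. ■

### A.5 Proof of Corollary 2

Suppose that the factors in (8) are raised from $b_i$ to $b_i'$, with $0\le b_i\le b_i'\le1$. The bias term does not increase, and the variance term increases by at most $2\sigma^2\sum_i(b_i'-b_i)$. Apply this to $h_i(k-1)\le\eta_i\le h_i(k+1)$. The sums of the factors are $k-1$, $k$ and $k+1$, which gives (12).

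The left inequality in (13) follows from (12), because the two methods coincide at $k=0$ and $k=p_x$. For the right inequality, given $d$, choose $k=\min(\lceil d\rceil+1,p_x)$. Then $\eta_i\ge h_i(d)$ and $k-d\le2$.

By (20), the differences $\eta_i-h_i(k)$ are first nonpositive and then nonnegative as $i$ increases. They sum to zero. Hence

$$\sum_ic_i\,[\eta_i-h_i(k)]\le0\quad\text{for every nonincreasing sequence }(c_i). \tag{22}$$

To see this, subtract from each $c_i$ its value at the change of sign, which makes every term nonpositive. The choice $c_i=\eta_i+h_i(k)$ proves the variance inequality. ■

### A.6 Proof of Lemma 2

Consider $k$ regressors whose paths over periods $0,\dots,T$ are independent $N(0,\bar K)$ vectors. Let $Y$ hold the first $T$ values of these paths. The vector of final values is $Y'a+v$, where $v$ is centered normal and independent of $Y$. The least squares forecast applies to $y$ the weight vector

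$$Y(Y'Y)^{-1}Y'a+Y(Y'Y)^{-1}v. \tag{23}$$

We have

$$\|Y(Y'Y)^{-1}\|_F=(\operatorname{tr}V^{-1})^{1/2}\le\lambda_r^{-1/2}\sum_l[\Omega^{-1}]_{ll}^{1/2}.$$

By (W2) this is integrable, since $r-k+1\ge2$. So (23) is integrable and has mean $M_ka$.

In part (i), conditionally on the data, the paths of $R'x_t$ have exactly this law.

In part (ii), rescaling a regressor does not affect a least squares forecast. The average of (23) over all subsets is therefore a U-statistic in independent and identically distributed paths. A U-statistic with an integrable kernel converges almost surely to its mean (Serfling, 1980, Section 5.4). ■

### A.7 Proof of Theorem 3

Fix $i$ and put $q=\gamma_i/\gamma$ and $\bar q=\max(q,1/q)$. For every $j$,

$$h_j-\frac{\lambda_j}{\lambda_j+\gamma_i}=\frac{(q-1)\,h_j(1-h_j)}{h_j+q(1-h_j)}. \tag{24}$$

The denominator lies between $\min(1,q)$ and $\max(1,q)$. By Theorem 2, the sum of the left side over $j$ is at most $\Delta$ in absolute value. All terms have the same sign, so $\nu(1-1/\bar q)\le\Delta$. This is equivalent to $\bar q-1\le\delta$. Taking $j=i$ in (24) now gives (14).

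The best linear forecast of $f_T$ is $c'(K+\gamma I)^{-1}y$. Since $\bar K$ is positive semidefinite, $c=Ka$ and $c_0\ge a'Ka$. With $a_i=u_i'a$, this forecast equals $\sum_ih_ia_iu_i'y$. Its mean squared error is

$$\frac{\sigma^2}{\gamma}\big[c_0-c'(K+\gamma I)^{-1}c\big]\ge\frac{\sigma^2}{\gamma}\sum_ia_i^2\lambda_i(1-h_i)=\sigma^2\sum_ia_i^2h_i.$$

Its error is uncorrelated with $y$. The variables $u_i'y$ are uncorrelated, with variances $\sigma^2/(1-h_i)$. The additional mean squared error of $a'M_ky$ is therefore

$$\sigma^2\sum_ia_i^2\frac{(\eta_i-h_i)^2}{1-h_i}\le\sigma^2\delta^2\sum_ia_i^2h_i^2(1-h_i)\le\frac{\delta^2}4\,\sigma^2\sum_ia_i^2h_i.$$

This proves (15). ■

### A.8 Proof of Corollary 3

Let $\iota_t$ denote the unit vectors and $\mathbf 1$ the vector of ones. Here $a=\iota_T$. The matrix $K^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are $2-2\cos\phi_j$, where

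$$\phi_j=\frac{(2j-1)\pi}{2T+1}\in\Big[\frac{(j-1)\pi}T,\frac{j\pi}T\Big],\qquad j=1,\dots,T.$$

Take $\gamma=\alpha/(1-\alpha)^2=(T^2-k^2)/(4k^2)$ and $H=(I+\gamma K^{-1})^{-1}$. The eigenvalues of $H$ are $h(\phi_j)$, with

$$h(\phi)=\frac{(1-\alpha)^2}{1-2\alpha\cos\phi+\alpha^2}=\frac kT\Big(1+2\sum_{n\ge1}\alpha^n\cos n\phi\Big).$$

The means of $h$ and $h^2$ over $[0,\pi]$ are $k/T$ and $(k/2T)(1+k^2/T^2)$. The total variations of $h$ and $h(1-h)$ are at most $1$ and $1/2$. Comparing sums with integrals gives

$$\Delta\le2,\qquad \nu\ge\frac k2\Big(1-\frac{k^2}{T^2}\Big)-\frac12\ge\frac{3k}8-\frac12 .$$

For $k\ge7$, Theorem 3 therefore applies with $\delta\le16/(3k-20)$. This proves the statement about (15). By (14), it also gives

$$\|\omega-H\iota_T\|\le\delta\|H\iota_T\|. \tag{25}$$

Direct multiplication shows that $(I+\gamma K^{-1})\omega^*=\iota_T+\gamma(1-\alpha)\alpha^T\iota_1$. Since $\iota_1=K^{-1}\mathbf 1$ and $\gamma HK^{-1}=I-H$,

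$$\omega^*-H\iota_T=(1-\alpha)\alpha^T(I-H)\mathbf 1 .$$

We have $\alpha^T\le e^{-2k}$, $1-\alpha\le2k/T$, and $\|\omega^*\|^2=(k/T)(1-\alpha^{2T})$. Hence

$$\|\omega^*-H\iota_T\|\le3\sqrt k\,e^{-2k}\|\omega^*\|.$$

Combining this with (25) proves the bound on $\|\omega-\omega^*\|$. ■

### A.9 Proof of Corollary 4

(i) The columns of $AR$ are independent $N(0,K)$ vectors, so the expected squared error is $\operatorname{tr}[K(I-M_k)]$. Note that $\sum_i\lambda_i[1-h_i(d)]=d\,\gamma(d)$. The upper bound follows from (11), and the lower bound from (22) with $c_i=\lambda_i$.

(ii) The smallest positive eigenvalue is $\eta_r$. The upper bound is part of (11). By the sign pattern noted before (22), $\eta_r\ge h_r(k)$.

(iii) The expectation has eigenvectors $u_i$ and eigenvalues $\lambda_i\mathrm E[g_i'(V+\kappa I)^{-1}g_i]$, with $k=n$. Append $m$ eigenvalues equal to $\kappa/m$ to the spectrum, and apply Theorem 2 for large $m$.

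As $m\to\infty$, the enlarged matrix $V$ converges almost surely to $V+\kappa I$. The first $r$ shrinkage factors converge by dominated convergence. The degrees of freedom at penalty $\gamma$ converge to $\sum_i\lambda_i/(\lambda_i+\gamma)+\kappa/\gamma$. This limit is continuous and strictly decreasing from infinity to zero, so the two ridge penalties converge to $\tilde\gamma(n-1)$ and $\tilde\gamma(n+1)$.

(iv) Work in the eigenbasis of $K$, so that $X'=\Lambda^{1/2}G$, and put $P=X^+X$. The risk equals

$$\beta'\,\mathrm E[(I-P)\Lambda(I-P)]\,\beta+\sigma^2\,\mathrm E\operatorname{tr}(V^{-2}G'\Lambda^2G).$$

The matrix in the first term is diagonal, by sign symmetry. Differentiating $P_{ii}=\lambda_ig_i'V^{-1}g_i$ gives

$$\lambda_j\,\frac{\partial P_{ii}}{\partial\lambda_j}=1_{\{i=j\}}P_{ii}-P_{ij}^2 .$$

Hence $[(I-P)\Lambda(I-P)]_{ii}=\lambda_i(1-P_{ii})-\mathcal DP_{ii}$. Similarly, $\operatorname{tr}(V^{-2}G'\Lambda^2G)=-\mathcal D\operatorname{tr}V^{-1}$.

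Locally in $\Lambda$, these derivatives are bounded by a constant times $1+\operatorname{tr}\Omega^{-1}$, which is integrable by (W2). We may therefore exchange $\mathcal D$ with the expectation. Substituting (21) for $\tau=\mathrm E\operatorname{tr}V^{-1}$ completes the proof. ■
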